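\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{hyp}{Hypothesis}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\F}{{\mathrm F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oL}{o_\Lambda(1)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{How Much Diversity Does Convex Blind Deconvolution Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $S$-sparse filter $w\in\R^L$ with unknown support is circularly convolved with $N$ unknown inputs from known, independent, Gaussian $K$-dimensional subspaces. Ahmed and Demanet reach the scaling $K+S\lesssim L$ by convex programming with $N\gtrsim\log^2(LN)$ inputs. We ask how far $N$ can be lowered. The filter, its sign pattern and its basis are assumed to be spread out in frequency, and the scalings below omit powers of $\log L$ and of the coherence.

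Two inputs of comparable energy suffice: the sum of the nuclear and row-sparsity norms is exact and stable when $K+S\lesssim L$. With one input, coefficients of comparable size and $1\ll K\ll L$, every monotone combination of the nuclear, row-sparsity and $\ell_1$ norms fails once $SK\gtrsim L$. We construct a semidefinite norm that is exact and stable from one input when $K+S\lesssim L$ and $SK\lesssim L^{3/2}$. The exponent $3/2$ is optimal in a conditional sense. For a uniformly random basis, any tractable norm that is chosen independently of the basis, code and data, and is stable at a larger exponent, solves the noisy planted sparse vector problem in a range where that problem is conjectured to be hard.

Finally, if the nuclear norm is weighted by the observed spectrum, one input gives exact noiseless recovery when $K+S\lesssim L$.
\end{abstract}

\section{Introduction}

This paper concerns the number of inputs that a convex program needs in order to identify a sparse linear system blindly. We use the model of Ahmed and Demanet \cite{AD}. The observations are the circular convolutions
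\begin{equation}\label{eq:model}
y_n=w*x_n,\qquad w=Bh,\qquad x_n=C_nm_n,\qquad n=1,\dots,N.
\end{equation}
Here $B$ is a known $L\times L$ orthogonal matrix and $h$ has at most $S$ nonzero entries, in unknown positions. The known $L\times K$ matrices $C_n$ have independent $\mathrm{Normal}(0,1/L)$ entries. The task is to find $h$ and the messages $m_n\in\R^K$, up to a common scale.

The problem lifts to the recovery of a matrix that is both row-sparse and of rank one. The authors of \cite{AD} point out that no efficient convex relaxation of the two structures together is known, and that the $\ell_1$ norm with one input needs $L$ of order $SK$. They therefore drop the sparsity penalty and compensate with many inputs. Their theorem asks for $K+S\log^2S\lesssim L/\log^4(LN)$ and $N\gtrsim\log^2(LN)$.

We show that a single additional input already gives the additive scaling, and we measure what is lost without it. Up to logarithms and coherence factors, the picture is as follows.
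\begin{center}
\begin{tabular}{clll}
$N$ & penalty & range & \\ \hline
2 & nuclear plus row-sparsity norm & succeeds for $K+S\lesssim L$ & Theorem \ref{thm:two}\\
1 & any combination of the usual norms & fails for $SK\gtrsim L$ & Theorem \ref{thm:usual}\\
1 & any tractable norm fixed in advance & unstable for $SK\ge L^{3/2+c}$ & Theorem \ref{thm:lower} (conditional)\\
1 & a new semidefinite norm & succeeds for $SK\lesssim L^{3/2}$ & Theorem \ref{thm:sos}\\
1 & a norm weighted by the data & exact for $K+S\lesssim L$ & Theorem \ref{thm:weighted}
\end{tabular}
\end{center}
The hypotheses behind each line are given in Section \ref{sec:main}.

\subsection{Notations}

Time and frequency are indexed by $\mathbb Z_L$. The unitary DFT matrix is $F$, its rows are $\varphi_\ell^*$, and $\hat a=Fa$. Time reversal is $(Ja)[t]=a[-t]$. The circulant matrix $T_a$ is defined by $T_ab=a*b$, so that
\[
\|T_a\|=\sqrt L\,\|\hat a\|_\infty,\qquad \|T_a\|_\F=\sqrt L\,\|a\|_2,\qquad \|a\|_2\le\|T_a\|.
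\]
For a matrix $X$, the vector $X[i]$ is its $i$th row, written as a column. The operator, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|X\|$, $\|X\|_\F$, $\|X\|_*$ and $\|X\|_1$, and $\|X\|_{1,2}=\sum_i\|X[i]\|_2$. We fix a set $\Omega$ of size $S$ that contains the support of $h$. The corresponding coordinate projection is $P_\Omega$, and $X_\Omega=P_\Omega X$. In the proofs, $\lesssim$ hides constants that depend only on the parameter $\eps$ introduced below.

\subsection{Lifting and convex relaxation}

Stack the messages into $m\in\R^{KN}$ and the outputs into $y$. Normalize $\|h\|_2=\|m\|_2=1$ and put $X_0=hm^\T$. For $X=[X_1,\dots,X_N]\in\R^{L\times KN}$ let
\[
\cA(X)_n=\sum_{k=1}^K (BX_ne_k)*(C_ne_k).
\]
Then $y=\cA(X_0)$, and each norm $f$ gives a program
\begin{equation}\label{eq:prog}
\text{minimize } f(X)\quad\text{subject to}\quad \cA(X)=y.
\end{equation}

We call $f$ \emph{oblivious} if it depends only on $L,K,S,N$, and not on $B$, the $C_n$ or $y$. The nuclear norm used in \cite{AD} is oblivious. We call $f$ \emph{tractable} if, in time polynomial in $L$ and with real arithmetic, one can evaluate $f$ and can maximize a linear function over $\{f\le t,\ \|X\|_*\le1\}$ to within $1/L$. By the ellipsoid method \cite{GLS}, the first requirement gives the second for norms within a polynomial factor of $\|\cdot\|_\F$.

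We say that $f$ is \emph{$\eta$-stable} on an instance if
\[
f(X)\le f(X_0)\ \text{ and }\ \|\cA(X)-y\|_2\le\eta\quad\Longrightarrow\quad\|X-X_0\|_\F\le\tfrac12 .
\]
This is a weak requirement. If it fails, then after a perturbation of $y$ of size $\eta$, least squares over $\{f\le f(X_0)\}$ has a minimizer far from $X_0$.

For $N=1$ we will also use the following norm. Let $\sigma=(\sigma_1,\dots,\sigma_L)$ and $v=(v_1,\dots,v_K)$ be indeterminates, which stand for the indicator of the support and for the message. Let $\mathcal V$ be the space of linear forms in $v$ whose coefficients have degree at most two in $\sigma$. A \emph{pseudo-moment} is a linear functional $\cE$ on the quadratic forms in $v$ with coefficients of degree at most four in $\sigma$, such that
\begin{itemize}
\item $\cE$ vanishes on the multiples of $\sigma_i^2-\sigma_i$ and of $\sum_i\sigma_i-S$;
\item $\cE(p^2)\ge0$ for every $p\in\mathcal V$.
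\end{itemize}
Write $Q=\cE(vv^\T)$ and $Q_i=\cE(\sigma_ivv^\T)$, and define
\begin{equation}\label{eq:diamond}
\|X\|_\diamond=\inf_{\cE,\,t}\left\{\frac12\tr Q+\frac12\sum_i t_i\ :\ \begin{pmatrix}t_i&X[i]^\T\\ X[i]&Q_i\end{pmatrix}\succeq0\ \text{ for all }i\right\}.
\end{equation}
This is a semidefinite program with matrices of order $O(KL^2)$. It has polynomial size, but is not meant to be practical.

\subsection{Main results}\label{sec:main}

We collect the coherences in
\[
\mu=\max\left\{\sqrt L\max_{\ell,j}|(FB)_{\ell j}|,\ \|T_{Bh}\|,\ S^{-1/2}\|T_{B\sgn(h)}\|\right\}\ge 1,\qquad \kappa=\mu\log L .
\]
The first two terms appear in \cite{AD}. The third asks the sign pattern of $h$ to be spread out in frequency as well. As in \cite{AD}, $\rho_0^2=N\max_n\|m_n\|_2^2\in[1,N]$ measures the balance of energy between the inputs.

Fix $\eps\in(0,1/50]$ and put $s=\eps/\sqrt S$. The three recovery theorems assume that
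\begin{equation}\label{eq:standing}
L\ge\Lambda\,\kappa^{10}(K+S),
\end{equation}
where $\Lambda$ is a large constant depending only on $\eps$. In them $B,h,m$ are fixed and the probability is over the $C_n$. We have not optimized the power of $\kappa$, which is worse than in \cite{AD}.

\begin{thm}[Two inputs suffice]\label{thm:two}
Assume \eqref{eq:standing}, $N\le L$ and $\rho_0^2\le(1-8\eps)N$. Let $f=\|\cdot\|_*+s\|\cdot\|_{1,2}$. With probability at least $1-1/L$,
\begin{equation}\label{eq:stable}
\|X-X_0\|_\F\le5\left(\|\cA(X)-y\|_2/\eps\right)^{1/2}\qquad\text{whenever } f(X)\le f(X_0).
\end{equation}
In particular, $X_0$ is the unique solution of \eqref{eq:prog}.
\end{thm}

The condition on $N$ says only that no input carries nearly all of the energy. Two inputs of equal energy satisfy it. With one input the same penalty fails much earlier, and so does every other combination of the usual norms.

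\begin{thm}[One input, usual norms]\label{thm:usual}
Let $N=1$ and let $K$ exceed an absolute constant. With probability $1-O(\mu^2K/L)$ there is a matrix $X^\sharp$ with $\cA(X^\sharp)=y$ and
\[
\|X^\sharp\|_*<1,\qquad\|X^\sharp\|_{1,2}\le\sqrt{5L/K},\qquad\|X^\sharp\|_1\le\sqrt{5L}.
\]
If $\|h\|_1^2\|m\|_1^2>5L$, then on this event $X_0$ is not the unique minimizer over $\{\cA(X)=y\}$ of any nondecreasing function of $(\|X\|_*,\|X\|_{1,2},\|X\|_1)$.
\end{thm}

When the $S$ coefficients of $h$ have comparable sizes, and likewise the entries of $m$, the product $\|h\|_1^2\|m\|_1^2$ is of order $SK$.

A lower bound for all tractable norms needs a computational assumption. Let $\cH$ be the set of vectors with $S$ entries equal to $\pm S^{-1/2}$ and all others zero. A \emph{$\delta$-test in dimension $k$} is a randomized algorithm that takes a $k$-dimensional subspace of $\R^L$ and behaves as follows.
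\begin{itemize}
\item It accepts with probability $1-o(1)$ every subspace that contains a unit vector whose inner product with some element of $\cH$ is at least $1-\delta$.
\item It rejects a uniformly random subspace with probability $1-o(1)$.
\end{itemize}

\begin{hyp}[Noisy planted sparse vector]\label{hyp}
Fix $\delta>0$ and $a,b\in(0,1)$ with $a+b>3/2$. If $S=L^{a+o(1)}$ and $k=L^{b+o(1)}$, there is no polynomial-time $\delta$-test in dimension $k$ along any infinite sequence of lengths $L$.
\end{hyp}

Mao and Wein \cite{MW} prove that low-degree polynomials fail to detect a planted Bernoulli--Gaussian vector in this range. They expect the same threshold for all efficient algorithms, also for sparse sign vectors with a small constant amount of noise. A $\delta$-test would detect such a vector. Lattice methods \cite{ZSWB} need an almost exactly discrete vector, and do not apply for fixed $\delta$.

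\begin{thm}[One input, all tractable oblivious norms]\label{thm:lower}
Let $N=1$, $S=\lfloor L^a\rfloor$ and $K=\lfloor L^b\rfloor$, with $a,b\in(0,1)$. Draw $B$ from the orthogonal group, $h$ from $\cH$ and $m$ from the sphere, uniformly and independently. For all $\eta,p\in(0,1)$ there are $\delta>0$ and an integer $\tau$ with the following property. If a tractable oblivious norm is $\eta$-stable with probability at least $p$ for infinitely many $L$, then for those $L$ there is a polynomial-time $\delta$-test in dimension $\lfloor K/\tau\rfloor$.

Consequently, under Hypothesis \ref{hyp}, if $a+b>3/2$ then for every tractable oblivious norm and every fixed $\eta>0$ the probability of $\eta$-stability tends to zero.
\end{thm}

No symmetry of the norm is assumed. The instances in Theorem \ref{thm:lower} have $\mu=O(\sqrt{\log L})$ with probability $1-o(1)$, so they satisfy \eqref{eq:standing}. The next theorem therefore shows that the exponent $3/2$ is attained.

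\begin{thm}[One input, a matching norm]\label{thm:sos}
Let $N=1$. Assume \eqref{eq:standing} and $\Lambda\kappa^4SK\le L^{3/2}$. Then \eqref{eq:stable} holds with probability at least $1-1/L$ for the oblivious norm $f=\|\cdot\|_\diamond+s\|\cdot\|_{1,2}$.
\end{thm}

Under Hypothesis \ref{hyp}, two is thus the least number of inputs with which a tractable oblivious norm is stable in the whole range \eqref{eq:standing}. Theorem \ref{thm:lower} does not exclude a norm that is exact but unstable, nor one that is tailored to the basis or the data. For exact recovery, a simple dependence on the data is enough.

\begin{thm}[One input, a weighted norm]\label{thm:weighted}
Let $N=1$ and assume \eqref{eq:standing}. Put
\[
D=\left(I+16\|y\|_2^{-4}(T_y^\T T_y)^2\right)^{1/2},\qquad f(X)=\|DBX\|_*+s\|X\|_{1,2}.
\]
With probability at least $1-1/L$, $X_0$ is the unique solution of \eqref{eq:prog}.
\end{thm}

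Informally, one input is a borderline case. The part of a dual certificate that is orthogonal to $m$ is a noise matrix whose singular values are at best close to $1$, and the nuclear norm needs them to be below $1$. A second input lowers them to $1/\sqrt2$, and weighting by the spectrum has a similar effect. Without either device, the penalty has to recognize that the range of the noise matrix contains no sparse vector. That is the planted sparse vector problem.

\subsection{Application: Blind channel estimation using random codes}

Take $B=I$, so that $w$ is a multipath channel with $S$ unknown delays and gains, and each $x_n$ is a randomly coded message. If the gains have independent random signs, then $\mu=O(\sqrt{\log L})$ with probability $1-o(1)$. The scheme of \cite{AD} needs the channel to stay fixed for about $\log^2L$ codewords. Theorem \ref{thm:two} reduces this to two codewords, with a dimension-free error bound. Theorem \ref{thm:weighted} decodes a single noiseless codeword. Both allow $K$ and $S$ to be within logarithmic factors of $L$.

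\subsection{Related work}

Random coding over an unknown sparse channel was proposed in \cite{AMR}. The lifted program was analyzed in \cite{ARR} for a filter in a known subspace, and in \cite{AD} for an unknown support. Cosse \cite{Cosse} treats dense filters with $N\gtrsim\sqrt K$ and $L\gtrsim K^{3/2}$. Ling and Strohmer \cite{LS2} use linear least squares for invertible filters, with about $\log^2L$ inputs and a bound that depends on the smallest frequency response. Without noise, two outputs can also be handled by linear algebra, as in \cite{XLTK}. The content of Theorem \ref{thm:two} is that a fixed convex penalty does so stably, even for filters with spectral zeros.

For one input, the lifted $\ell_1$ and $\ell_{1,2}$ programs need $L\gtrsim SK$ in a companion model where the sparse factor has the random dictionary \cite{LS1,Flinth}. Flinth notes that no convex method was known at the scaling $S+K$. Nonconvex methods reach that scaling with two random dictionaries and further assumptions on the signals \cite{LLJB}. To our knowledge, Theorems \ref{thm:sos} and \ref{thm:weighted} are the first guarantees beyond $SK\approx L$ for a tractable convex program with one input and an unknown support.

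The sum of the nuclear and row-sparsity norms has been used before, for example in \cite{SMMR}. The lower bounds of \cite{OJFEH,KSJ} show that such combinations need a constant multiple of $\min(L,SK)$ Gaussian measurements. They do not give Theorem \ref{thm:usual}: one convolution supplies exactly $L$ structured measurements, and by Theorem \ref{thm:two} twice as many are enough. Atomic norms with better statistical behavior are known \cite{ROV,MRD}, but efficient algorithms for them are not.

Several of our tools are borrowed. Barak and Moitra \cite{BM} used sum-of-squares norms for tensor completion, and observed that a good tractable norm yields a refutation algorithm. Semidefinite relaxations of factorization norms appear in \cite{BMP}. The planted sparse vector problem was studied in \cite{DH,MW}. Certificates for sparse singular values near the threshold $SK\approx L^{3/2}$ are due to Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT}, who lose an arbitrarily small power of $K$. Lemma \ref{lem:sos} is a version of fixed degree with a logarithmic loss, and like theirs it uses graph matrices \cite{AMP}. Weighted nuclear norms were used for matrix completion in \cite{SS}, and square-root noise bounds for blind deconvolution appear in \cite{KKS}. The golfing scheme is due to Gross \cite{Gross}, and we split the samples as in \cite{CLMW}.

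\section{Proof of the Theorems}

When a single input is under discussion we drop the index $n$, take $\|m\|_2=1$, and put $\Pi=I-mm^\T$. Then $x=Cm$ is independent of $C\Pi$. Let $c_\ell^\T$ be the $\ell$th row of $\sqrt L\,FC$, and set
\[
g_\ell=c_\ell^\T m=\sqrt L\,\hat x[\ell],\qquad r_\ell=|g_\ell|^2 .
\]
We have $c_{-\ell}=\bar c_\ell$, and the $c_\ell$ are otherwise independent. They are standard complex Gaussian vectors, except that they are standard real Gaussian when $\ell=-\ell$. Direct calculation gives
\begin{equation}\label{eq:ids}
\begin{aligned}
\widehat{\cA(X)}[\ell]&=\varphi_\ell^*BXc_\ell, &\qquad \cA^*\lambda&=B^\T T_\lambda JC,\\
(\cA^*\lambda)m&=B^\T T_x^\T\lambda, & (\cA^*\lambda)^\T h&=C^\T T_w^\T\lambda .
\end{aligned}
\end{equation}
``With high probability'' means with probability $1-O(L^{-3})$. For example, $L^{-6}\le r_\ell\lesssim\log L$ for all $\ell$ with high probability. We write $\oL$ for a quantity that becomes arbitrarily small when $\Lambda$ is large enough in terms of $\eps$.

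All three recovery theorems follow from one lemma.

\begin{lem}[Optimality conditions]\label{lem:opt}
Let $H\succeq I$ be symmetric, and put $X_\star=HX_0/\|Hh\|_2$. Let $\|\cdot\|_\bullet\ge\|\cdot\|_\F$ be a norm with $\|X_\star\|_\bullet=1$, and let $f(X)=\|HX\|_\bullet+s\|X\|_{1,2}$. Suppose that
\[
\cA^*\lambda=H(X_\star+W)+s\sgn(h)m^\T+V,
\]
where $V_\Omega=0$, the rows of $V$ have norm at most $s/2$, and
\begin{equation}\label{eq:subgrad}
\ip{X_\star}{Z}+(1-\eps)^{-1}|\ip WZ|\le\|Z\|_\bullet\qquad\text{for all }Z .
\end{equation}
Then $f(X)\le f(X_0)$ implies $\|X-X_0\|_\F\le3\left(f(X_0)\|\lambda\|_2\|\cA(X)-y\|_2/\eps\right)^{1/2}$.
\end{lem}

\begin{proof}
Put $f_0=f(X_0)\ge1$, $\zeta=\|\lambda\|_2\|\cA(X)-y\|_2/\eps$ and $Y=HX_\star+s\sgn(h)m^\T$. The two quantities
\[
\Delta_1=\|HX\|_\bullet-\ip{X_\star}{HX},\qquad \Delta_2=\|X\|_{1,2}-\ip{\sgn(h)m^\T}{X}
\]
are nonnegative. Let $\Delta=\Delta_1+s\Delta_2$. Since $f(X)=\ip YX+\Delta$ and $f_0=\ip Y{X_0}$, we have $\Delta\le|\ip Y{X-X_0}|$.

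By \eqref{eq:subgrad}, $|\ip W{HX}|\le(1-\eps)\Delta_1$ and $\ip W{HX_0}=0$. Also $|\ip VX|\le s\Delta_2/2$ and $\ip V{X_0}=0$. Pairing the certificate with $X-X_0$ therefore gives $|\ip Y{X-X_0}|\le\eps\zeta+(1-\eps)\Delta$. Hence $\Delta\le\zeta$ and $|\ip Y{X-X_0}|\le\zeta$.

Write $X=\alpha X_0+E$ with $\ip{X_\star}{HE}=0$. Then
\[
\|E\|_\F^2\le\|HE\|_\F^2\le\|HX\|_\bullet^2-\ip{X_\star}{HX}^2\le2\zeta f_0 .
\]
Moreover $\ip Y{X-X_0}=(\alpha-1)f_0+s\ip{\sgn(h)m^\T}E$, so $|\alpha-1|\le\zeta+\eps\|E\|_\F$. This proves the claim when $\zeta\le f_0$. Otherwise $\|X-X_0\|_\F\le f_0+1\le2\sqrt{\zeta f_0}$.
\end{proof}

For the nuclear norm, \eqref{eq:subgrad} holds as soon as $Wm=0$, $W^\T Hh=0$ and $\|W\|\le1-\eps$.

\begin{remark}
The optimality lemma in the arXiv version of \cite{AD} counts $X_0+em^\T$, with $e\neq 0$ supported off $\Omega$, among the subgradients of the nuclear norm. Such a matrix has operator norm above one, so it is not a subgradient. Here these terms go into $V$ and are absorbed by the row penalty. We use no result of \cite{AD}.
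\end{remark}

\subsection{Concentration inequalities}

Besides Hoeffding's inequality and the contraction principle for random signs \cite{LT}, we use the following standard facts.

\begin{prop}[\cite{LT,Meckes}]\label{prop:lip}
A $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-ct^2n}$, where $c>0$ is absolute. Here $n=1$ for a standard Gaussian vector, $n=d$ for a uniform point of the unit sphere of $\R^d$, and $n=K$ for a Haar element of $SO(L)\times SO(K)$ with $K\le L$, in the Frobenius metric.
\end{prop}

\begin{prop}[Chevet--Gordon \cite{LT}]\label{prop:gauss}
Let $A$ be a fixed matrix with $L$ columns and let $G$ be an $L\times K$ standard Gaussian matrix. With probability at least $1-L^{-10}$, all unit vectors $v$ satisfy
\[
\big|\,\|AGv\|_2-\|A\|_\F\big|\lesssim\|A\|\sqrt{K\log L}.
\]
\end{prop}

The last fact combines decoupling \cite[Theorem 3.1.1]{PG} with the iterated noncommutative Khintchine inequality \cite{HP,BLNH}.

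\begin{prop}\label{prop:chaos}
Let $\xi_1,\dots,\xi_n$ be independent uniform signs. For $\alpha\in[n]^d$ let $Z_\alpha$ be a matrix with at most $n$ rows and columns, equal to zero unless $\alpha_1,\dots,\alpha_d$ are distinct. Then, up to a constant depending on $d$,
\[
\E\Big\|\sum_\alpha\xi_{\alpha_1}\cdots\xi_{\alpha_d}Z_\alpha\Big\|\lesssim(\log n)^{d/2}\max_{\mathcal R\subseteq[d]}\Big\|\sum_\alpha\bigotimes_{t\in\mathcal R}e_{\alpha_t}\otimes\bigotimes_{t\notin\mathcal R}e_{\alpha_t}^\T\otimes Z_\alpha\Big\| .
\]
\end{prop}

\subsection{Key lemmas}

These lemmas concern a single input. They are proved in Section \ref{sec:key}.

\medskip\noindent\textbf{Interpolation.} Call a random vector \emph{admissible} if it is a function of $x$ and of auxiliary randomness independent of $C$. Conditionally on $x$ and that randomness, $C\Pi$ is distributed as $G\Pi/\sqrt L$, with $G$ standard Gaussian.

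\begin{lem}\label{lem:golf}
Assume \eqref{eq:standing}. Let $u$ be a fixed vector supported on $\Omega$, with $\|u\|_2\le1$ and $\|T_{Bu}\|\le\mu$. There is an admissible $\lambda(u)\in\R^L$ such that, with high probability,
\[
B^\T T_x^\T\lambda(u)=u+e,\quad P_\Omega e=0,\quad\|e\|_\infty\lesssim\frac{\kappa^{3/2}}{\sqrt L},\quad\|\lambda(u)\|_2\le1+\eps,\quad\|T_{\lambda(u)}\|\lesssim\mu .
\]
\end{lem}

\begin{lem}\label{lem:correct}
Assume \eqref{eq:standing} and let $\lambda'$ be admissible. With high probability there is $\lambda''$ such that $\Pi C^\T T_w^\T(\lambda'+\lambda'')=0$, $P_\Omega B^\T T_x^\T\lambda''=0$, and
\[
\|T_{\lambda''}\|+\sqrt L\,\|B^\T T_x^\T\lambda''\|_\infty\lesssim\kappa^3\sqrt{K/L}\;\|\lambda'\|_2 .
\]
\end{lem}

\noindent\textbf{The semidefinite norm.} For $Y\in\R^{L\times K}$ define, with the supremum over pseudo-moments,
\[
\cN(Y)^2=\sup\Big\{\sum_iY[i]^\T Q_iY[i]\ :\ \tr Q=1\Big\}.
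\]

\begin{lem}\label{lem:diamond}
Both $\|\cdot\|_\diamond$ and $\cN$ are norms. They satisfy $\|X\|_*\le\|X\|_\diamond\le\|X\|_{1,2}$, $\|X_0\|_\diamond=1$ and $\cN(Y\Pi)\le\cN(Y)\le\|Y\|$. If $Wm=0$, $W^\T h=0$ and $\cN(W)\le1/2$, then \eqref{eq:subgrad} holds for $\|\cdot\|_\diamond$ with $X_\star=X_0$.
\end{lem}

\begin{lem}\label{lem:sos}
Let $K\le L$ and $K'=\max(K,\lceil\sqrt L\rceil)$. For a fixed $L\times L$ matrix $A$ and an $L\times K$ standard Gaussian matrix $G$, with high probability
\[
\cN(AG)^2\lesssim\|A\|^2\log^2L\,\big(K'+\sqrt{SK'}\,L^{1/4}\big).
\]
\end{lem}

\noindent\textbf{Width of a norm ball.} For an oblivious norm $f$ and $t>0$ put
\[
\phi_t(U)=\max\{\ip UX:\ f(X)\le t,\ \|X\|_*\le1\},\qquad\theta_k(t)=\E\,\phi_t(U_k),
\]
where $U_k\in\R^{L\times K}$ is a uniformly random partial isometry of rank $k<K$. The function $\theta_k$ is nondecreasing. Since $\phi_t$ is $1$-Lipschitz, Proposition \ref{prop:lip} gives, with an absolute $c>0$,
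\begin{equation}\label{eq:width}
\mathbb P\{|\phi_t(U_k)-\theta_k(t)|>z\}\le2e^{-cz^2K}.
\end{equation}

\begin{lem}\label{lem:compete}
In the setting of Theorem \ref{thm:lower}, for all $\eta,p\in(0,1)$ there are $\delta>0$ and $\tau\ge2$ such that the following holds for large $L$, with $k=\lfloor K/\tau\rfloor$. If $h,m$ are fixed and $\theta_k(f(X_0))\ge1-3\delta$, then $f$ is $\eta$-stable with probability at most $p/2$ over $B$ and $C$.
\end{lem}

\subsection{Construction of a dual certificate}

The following step is common to Theorems \ref{thm:two}, \ref{thm:sos} and \ref{thm:weighted}. Consider one input. Let $H\succeq I$ be a function of $x$, and put $\nu=\|Hh\|_2$. Suppose that an admissible $\lambda'$ satisfies
\begin{equation}\label{eq:target}
B^\T T_x^\T\lambda'=H^2h/\nu+s\sgn(h)+e',\quad P_\Omega e'=0,\quad\|e'\|_\infty\lesssim\kappa^{3/2}/\sqrt L,\quad\|\lambda'\|_2\lesssim\kappa^2 .
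\end{equation}
Let $\lambda=\lambda'+\lambda''$, with $\lambda''$ from Lemma \ref{lem:correct}. By \eqref{eq:standing}, $\|T_{\lambda''}\|=\oL$. Splitting $\cA^*\lambda$ along $m$ and $\Pi$ and using \eqref{eq:ids}, we obtain
\begin{equation}\label{eq:cert}
\cA^*\lambda=H(X_\star+W)+s\sgn(h)m^\T+em^\T,\qquad W=W'+W'',\quad W'=H^{-1}B^\T T_{\lambda'}JC\Pi .
\end{equation}
Here $P_\Omega e=0$ and $\|e\|_\infty\le s/2$, again by \eqref{eq:standing}. Also $Wm=0$ and $W^\T Hh=\Pi C^\T T_w^\T\lambda=0$. Since $\|C\|\le2$ with high probability, $\|W''\|\le\|T_{\lambda''}\|\|C\|=\oL$. It remains to bound $W'$, which is conditionally Gaussian.

When $H=I$ we take
\begin{equation}\label{eq:plain}
\lambda'=\lambda(h)+\eps\,\lambda(\sgn(h)/\sqrt S).
\end{equation}
By Lemma \ref{lem:golf} this satisfies \eqref{eq:target}, with $\|\lambda'\|_2\le(1+\eps)^2$ and $\|T_{\lambda'}\|\lesssim\mu$.

\begin{proof}[Proof of Theorem \ref{thm:two}]
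Put $\alpha_n=\|m_n\|_2$. For each $n$ with $\alpha_n\ne0$, apply \eqref{eq:plain} and \eqref{eq:cert} to the $n$th input with the unit message $m_n/\alpha_n$, using independent auxiliary randomness. This gives $\lambda_n$, $e_n$ and $W_n=W_n'+W_n''$. If $\alpha_n=0$, set these to zero. The vector $\lambda=(\alpha_n\lambda_n)_n$ has norm at most $2$, and
\[
\cA^*\lambda=X_0+W+s\sgn(h)m^\T+V,\qquad W=[\alpha_nW_n]_n,\quad V=[e_nm_n^\T]_n .
\]
The matrix $V$ is as required in Lemma \ref{lem:opt}, and $Wm=0$, $W^\T h=0$.

By Proposition \ref{prop:gauss}, $\|W_n'\|\le(1+\eps)^2+\oL$. For $n\ne n'$, condition on $W_n'$ and $\lambda_{n'}'$. Then $W_n'^\T W'_{n'}$ is distributed as $AG\Pi$, where $A$ has rank at most $K$ and $\|A\|\lesssim\mu/\sqrt L$. Its norm is therefore $\oL$. Because $\sum_n\alpha_n^2=1$,
\[
\big\|[\alpha_nW_n']_n\big\|^2\le\max_n\alpha_n^2\|W_n'\|^2+\max_{n\ne n'}\|W_n'^\T W'_{n'}\|,\qquad \big\|[\alpha_nW_n'']_n\big\|\le\max_n\|W_n''\| .
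\]
Thus $\|W\|\le\sqrt{1-8\eps}\,(1+\eps)^2+\oL\le1-\eps$. A union bound over the inputs and pairs of inputs costs $O(L^{-2})$. Lemma \ref{lem:opt}, with $f(X_0)\le1+\eps$, gives \eqref{eq:stable}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sos}]
Use \eqref{eq:plain} and \eqref{eq:cert}. By Lemmas \ref{lem:diamond} and \ref{lem:sos},
\[
\cN(W')^2\lesssim\kappa^2\Big(K'/L+\sqrt{SK'/L^{3/2}}\Big)=\oL .
\]
The last step uses $\Lambda\kappa^4SK\le L^{3/2}$ if $K'=K$, together with \eqref{eq:standing} in either case. Hence $\cN(W)\le\cN(W')+\|W''\|\le1/2$. Lemmas \ref{lem:diamond} and \ref{lem:opt} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weighted}]
Take $H=B^\T DB$, so that $\|HX\|_*=\|DBX\|_*$. Put $\omega_\ell=L|\hat w[\ell]|^2\le\mu^2$ and $\beta=4/\|y\|_2^2$. The matrix $D$ is circulant, with eigenvalues $d_\ell=(1+\beta^2\omega_\ell^2r_\ell^2)^{1/2}$.

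The $\omega_\ell$ have average one, so $\Sigma=\sum_\ell\omega_\ell^3\ge L$. We have $\E r_\ell=1$ and $\E r_\ell^2\ge2$. Truncate the $r_\ell$ at $O(\log L)$ and apply Hoeffding's inequality. With high probability,
\[
\|y\|_2^2=\frac1L\sum_\ell\omega_\ell r_\ell=1\pm\oL,\qquad\sum_\ell\omega_\ell^3r_\ell\le(1+\oL)\Sigma,\qquad\sum_\ell\omega_\ell^3r_\ell^2\ge(2-\oL)\Sigma .
\]
In particular $\nu^2=\|Dw\|_2^2\ge\beta^2L^{-1}\sum_\ell\omega_\ell^3r_\ell^2\ge32-\oL$. Define $\lambda'=\lambda_1+\lambda_2$ by
\[
\lambda_1=\lambda(h)/\nu+\eps\,\lambda(\sgn(h)/\sqrt S),\qquad\lambda_2=(T_x^\T)^{-1}(D^2-I)w/\nu .
\]
This vector is admissible and satisfies the first three conditions of \eqref{eq:target}.

Since $(d_\ell^2-1)/d_\ell\le\beta\omega_\ell r_\ell$, the $\ell$th Fourier coefficient of $D^{-1}\lambda_2$ has modulus at most $\beta\omega_\ell\sqrt{r_\ell}\,|\hat w[\ell]|/\nu$. Therefore
\[
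\|D^{-1}\lambda_2\|_2^2\le\frac{\sum_\ell\omega_\ell^3r_\ell}{\sum_\ell\omega_\ell^3r_\ell^2}\le\frac12+\oL,\qquad\|T_{D^{-1}\lambda'}\|\lesssim\kappa^3 .
\]
Also $\|D^{-1}\lambda_1\|_2\le(1+\eps)(1/\nu+\eps)\le0.21$. Hence $\|D^{-1}\lambda'\|_2\le0.92$. As $\|D\|\lesssim\kappa^2$, the last condition of \eqref{eq:target} holds too.

Circulant matrices commute, so $W'=B^\T T_{D^{-1}\lambda'}JC\Pi$. Proposition \ref{prop:gauss} gives $\|W\|\le0.92+\oL\le1-\eps$. Now apply Lemma \ref{lem:opt}.
\end{proof}

\subsection{Construction of a competing matrix}

\begin{proof}[Proof of Theorem \ref{thm:usual}]
Put $\beta=K^{-1/2}$ and $z_\ell=\Pi c_\ell$. Define $X^\sharp$ by
\[
\varphi_\ell^*BX^\sharp=\hat w[\ell]\left(\beta r_\ell\,m^\T+(1-\beta r_\ell)\,g_\ell\,\frac{z_\ell^*}{\|z_\ell\|_2^2}\right).
\]
These rows are conjugate symmetric in $\ell$, so $X^\sharp$ is real. By \eqref{eq:ids}, $\cA(X^\sharp)=y$. Let
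\[
A_1=\sum_\ell|\hat w[\ell]|^2r_\ell^2,\qquad A_2=\sum_\ell|\hat w[\ell]|^2(1-\beta r_\ell)^2r_\ell\,\frac{K-1}{\|z_\ell\|_2^2}.
\]
Then $\|X^\sharp m\|_2^2=\beta^2A_1$ and $\|X^\sharp\Pi\|_\F^2=A_2/(K-1)$. Since $X^\sharp\Pi$ has rank at most $K-1$, we get $\|X^\sharp\|_*\le\beta\sqrt{A_1}+\sqrt{A_2}$.

The variables $r_\ell$ and $z_\ell$ are independent, $\E r_\ell^2\in\{2,3\}$, and $\E\|z_\ell\|_2^{-2}\le1/(K-3)$. Hence $\E A_1\le3$ and $\E A_2\le1-4\beta+O(\beta^2)$. Both variances are $O(\sum_\ell|\hat w[\ell]|^4)=O(\mu^2/L)$. By Chebyshev's inequality, with probability $1-O(\mu^2K/L)$ we have $A_1\le3.24$ and $A_2\le1-3.8\beta$.

On this event $\|X^\sharp\|_*\le1.8\beta+1-1.9\beta<1$ and $\|X^\sharp\|_\F^2\le5/K$. The Cauchy--Schwarz inequality gives the other two bounds. Finally, $\|X_0\|_1=\|h\|_1\|m\|_1$ and $\|X_0\|_{1,2}\ge\|h\|_1\|m\|_1/\sqrt K$. If $\|h\|_1^2\|m\|_1^2>5L$, then $X^\sharp$ is strictly smaller than $X_0$ in all three norms.
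\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\delta,\tau,k$ from Lemma \ref{lem:compete}. Given a $k$-dimensional subspace, let $U\in\R^{L\times K}$ be a partial isometry with that range. The test is as follows.
\begin{enumerate}
\item Draw $L$ independent copies of $X_0$, and let $t$ be the least of their $f$-values.
\item Draw $L^2$ independent pairs $(\Sigma_j,O_j)$, where $\Sigma_j$ is a uniform signed permutation of order $L$ and $O_j$ is a Haar orthogonal matrix of order $K$.
\item Accept if one of the computed values $\phi_t(\Sigma_jUO_j)$ is at least $1-2\delta$.
\end{enumerate}
This runs in polynomial time because $f$ is tractable.

Suppose that $\|U^\T h_0\|_2\ge1-\delta$ for some $h_0\in\cH$, and put $m_0=U^\T h_0/\|U^\T h_0\|_2$. The matrices $\Sigma_jh_0m_0^\T O_j$ are independent copies of $X_0$. Each has nuclear norm one and inner product at least $1-\delta$ with $\Sigma_jUO_j$. By exchangeability, the probability that all of them have $f$-value above $t$ is at most $L/(L+L^2)$. So the test accepts with probability $1-o(1)$.

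Now suppose that the subspace is uniformly random. Since $f$ is $\eta$-stable with probability at least $p$, Lemma \ref{lem:compete} shows that $\theta_k(f(X_0))<1-3\delta$ with probability at least $p/2$. Hence $\theta_k(t)<1-3\delta$ with probability at least $1-(1-p/2)^L$. Each $\Sigma_jUO_j$ is distributed as $U_k$ and is independent of $t$. By \eqref{eq:width} with $z=\delta/2$ and a union bound, the test rejects with probability $1-o(1)$.
\end{proof}

\section{Proofs of the Key Lemmas}\label{sec:key}

\subsection{Proof of Lemma \ref{lem:golf}}

The first golfing step should be close to the matched filter, which makes $\|\lambda(u)\|_2$ close to one. The later steps should be independent of it and should avoid small $r_\ell$. We arrange this independently for each pair $\{\ell,-\ell\}$.

Choose constants $0<t_1<t_2$ so that the event $\mathcal G_\ell=\{t_1\le r_\ell\le t_2\}$ satisfies $\E[r_\ell1_{\mathcal G_\ell}]\ge(1+\eps/2)^{-1}$ for all $\ell$. Put
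\[
a_{0\ell}=r_\ell1_{\mathcal G_\ell}/\E[r_\ell1_{\mathcal G_\ell}].
\]
On $\mathcal G_\ell$, let $\chi_\ell$ be a fresh fair coin. Off $\mathcal G_\ell$, let $\chi_\ell$ indicate that $r_\ell$ exceeds its conditional median given $\mathcal G_\ell^c$. Then $\chi_\ell$ is a fair coin independent of $a_{0\ell}$, and $\chi_\ell=1$ forces $r_\ell\gtrsim1$.

Let $P=\lceil3\log_2L\rceil$ and define $q$ by $(1-q)^P=1/2$, so that $q\ge1/(2P)$. Draw $\delta_{1\ell},\dots,\delta_{P\ell}$ as independent Bernoulli$(q)$ variables conditioned to have maximum $\chi_\ell$, and put $a_{p\ell}=\delta_{p\ell}/q$. Unconditionally, $a_{0\ell},\dots,a_{P\ell}$ are independent. They have mean one, lie in $[0,O(\log L)]$, and vanish unless $r_\ell\gtrsim1$.

Let $\Theta_p=F^*\diag(a_{p\ell})_\ell F$, which is a real matrix. Starting from $u_0=u$, define
\[
u_{p+1}=u_p-P_\Omega B^\T\Theta_pBu_p,\qquad\lambda(u)=(T_x^\T)^{-1}\Big(\sum_{p=0}^P\Theta_pBu_p+Bu_{P+1}\Big).
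\]
The sum telescopes on $\Omega$, so $P_\Omega B^\T T_x^\T\lambda(u)=u$. Put $\nu_p=\|T_{Bu_p}\|$. The vector $u_p$ is independent of $\Theta_p$. For any fixed $\psi\in\mathbb C^L$, Hoeffding's inequality gives, with probability $1-L^{-10}$,
\begin{equation}\label{eq:hoeff}
|\psi^*(\Theta_p-I)Bu_p|\lesssim\|\psi\|_2\,\nu_p\,L^{-1/2}\log^{3/2}L .
\end{equation}

First take $\psi=BP_\Omega B^\T\varphi_\ell$, whose norm is at most $\mu\sqrt{S/L}$. This gives $\nu_{p+1}\le\gamma\nu_p$ with $\gamma\lesssim\kappa^{3/2}\sqrt{S/L}$. By \eqref{eq:standing}, $\gamma\kappa=\oL$. Next take $\psi=Be_i$ for $i\notin\Omega$, and sum over $p$. This gives $\|e\|_\infty\lesssim\kappa^{3/2}/\sqrt L$.

Let $\lambda_0$ be the term $p=0$ of $\lambda(u)$, and let $\tilde\lambda$ be the rest. Applying $(T_x^\T)^{-1}$ divides the $\ell$th Fourier coefficient by $\bar g_\ell$. So $\|T_{\lambda_0}\|\lesssim\mu$ and
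\[
\|\tilde\lambda\|_2\le\|T_{\tilde\lambda}\|\lesssim\log L\sum_{p=1}^P\nu_p+L^3\nu_{P+1}\lesssim\gamma\kappa .
\]
Finally, $\|\lambda_0\|_2^2=\sum_\ell|\widehat{Bu}[\ell]|^2a_{0\ell}^2/r_\ell$ has mean at most $1+\eps/2$. By Hoeffding's inequality it exceeds its mean by $O(\mu\sqrt{\log L/L})$ at most. Hence $\|\lambda(u)\|_2\le1+\eps$. \qed

\subsection{Proof of Lemma \ref{lem:correct}}

Let $\Gamma=\{\ell:\sqrt L|\hat w[\ell]|\ge1/2\}$. The frequencies in $\Gamma$ carry at least $3/4$ of the energy of $w$, so $|\Gamma|\ge3L/(4\mu^2)$. Let $R$ be the circulant matrix that inverts $T_w^\T$ on these frequencies and vanishes on the others. Then $\|R\|\le2$. Put $q_0=T_w^\T\lambda'$ and
\[
E=\{q\in\R^L:\ \hat q\text{ is supported on }\Gamma,\ \ q\perp q_0,\ \ P_\Omega B^\T T_x^\T Rq=0\}.
\]
Its dimension satisfies $d\ge|\Gamma|-S-1\ge L/(2\mu^2)$. Let $q$ be the solution of least norm in $E$ of $\Pi C^\T q=-\Pi C^\T q_0$, and put $\lambda''=Rq$. Both identities of the lemma then hold.

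Condition on $x$ and $\lambda'$. The restriction of $\Pi C^\T$ to $E$ is a $(K-1)\times d$ Gaussian matrix with variance $1/L$. It is independent of $\Pi C^\T q_0$, because $E\perp q_0$. By Proposition \ref{prop:gauss}, its least singular value is at least $\frac12\sqrt{d/L}$, and $\|\Pi C^\T q_0\|_2\lesssim\sqrt{K\log L/L}\,\|q_0\|_2$. Thus $q$ exists and
\[
\|q\|_2\lesssim\mu\|\lambda'\|_2\sqrt{K\log L/d}.
\]
The law of $q$ is invariant under rotations of $E$. By Proposition \ref{prop:lip}, each fixed $\psi$ therefore satisfies, with probability $1-L^{-10}$ and on the event just described,
\[
|\psi^*q|\lesssim\|\psi\|_2\|q\|_2\sqrt{\log L/d}\lesssim\|\psi\|_2\,\|\lambda'\|_2\,\mu^3\sqrt K\,\frac{\log L}{L}.
\]
Apply this to $\psi=R^\T\varphi_\ell$ and to $\psi=R^\T T_xBe_i$, whose norms are $O(\sqrt{\log L})$. \qed

\subsection{Proof of Lemma \ref{lem:diamond}}

Modulo the constraints, $\sigma_i=\sigma_i^2$ and $1-\sigma_i=(1-\sigma_i)^2$. Hence $0\preceq Q_i\preceq Q$, and so $\cN(Y)\le\|Y\|$. Evaluation at a point $(\sigma,v)$, with $\sigma$ the indicator of a set of size $S$, is a pseudo-moment. This gives $\|Y_{\Omega'}\|\le\cN(Y)$ for every set $\Omega'$ of size $S$. As a supremum of seminorms, $\cN$ is thus a norm.

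Substituting $\Pi v$ for $v$ maps pseudo-moments to pseudo-moments, and replaces $Q_i$ by $\Pi Q_i\Pi$. Therefore
\begin{equation}\label{eq:subst}
\sum_iY[i]^\T\Pi Q_i\Pi\,Y[i]\le\cN(Y)^2\tr(\Pi Q),
\end{equation}
and in particular $\cN(Y\Pi)\le\cN(Y)$.

The function $\|\cdot\|_\diamond$ is convex and absolutely homogeneous. Evaluation at $(1_\Omega,m)$, with $t_i=h_i^2$, gives $\|X_0\|_\diamond\le1$. The same argument for matrices with one nonzero row gives $\|X\|_\diamond\le\|X\|_{1,2}$. The constraint in \eqref{eq:diamond} implies $2\ip{Y[i]}{X[i]}\le t_i+Y[i]^\T Q_iY[i]$. Summing over $i$,
\begin{equation}\label{eq:dual}
\cN(Y)\le1\quad\Longrightarrow\quad\ip YX\le\|X\|_\diamond .
\end{equation}
In particular $\|X\|_\diamond\ge\|X\|_*$.

For the last claim let $\tilde W=\pm W/(1-\eps)$ and $Y=X_0+\tilde W$, so that $\cN(\tilde W)^2\le1/2$. Since $\tilde W_\Omega^\T h=0$ and $\tilde Wm=0$, we have $Y_\Omega^\T Y_\Omega\preceq mm^\T+\frac12\Pi$. Use $Q_i\preceq Q$ for $i\in\Omega$ and \eqref{eq:subst} for the other rows:
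\[
\sum_iY[i]^\T Q_iY[i]\le m^\T Qm+\tfrac12\tr(\Pi Q)+\tfrac12\tr(\Pi Q)=\tr Q .
\]
So $\cN(Y)\le1$ for both signs, and \eqref{eq:dual} gives \eqref{eq:subgrad}. \qed

\subsection{Proof of Lemma \ref{lem:sos}}

Appending columns cannot decrease $\cN$, since a pseudo-moment extends by setting the new variables to zero. So assume $K=K'$.

A contraction is a convex combination of orthogonal matrices, and hence $\E\cN(AG)\le\|A\|\,\E\cN(G)$. The map $G\mapsto\cN(AG)$ is $\|A\|$-Lipschitz, so Proposition \ref{prop:lip} controls its fluctuations. By the contraction principle, $\E\cN(G)\lesssim\sqrt{\log L}\,\E\cN(\Xi)$, where $\Xi$ has independent uniform signs as entries. It is therefore enough to prove
\begin{equation}\label{eq:signs}
\E\cN(\Xi)^2\lesssim\log L\,\big(K+\sqrt{SK}\,L^{1/4}\big).
\end{equation}

Let $A_i=\Xi[i]\Xi[i]^\T-I$. This matrix has zero diagonal and satisfies $A_i^2=(K-2)A_i+(K-1)I$. For a set $\mathcal I$ of rows put
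\[
M_{\mathcal I}=\sum_{i\in\mathcal I}\sigma_iA_i,\qquad n_{\mathcal I}=\sum_{i\in\mathcal I}\sigma_i,\qquad R_{\mathcal I}=\sum_{i,j\in\mathcal I,\ i\ne j}\sigma_i\sigma_jA_iA_j .
\]
We omit the subscript when $\mathcal I$ contains all rows. Modulo the constraints,
\begin{equation}\label{eq:square}
M_{\mathcal I}^2=(K-2)M_{\mathcal I}+(K-1)n_{\mathcal I}I+R_{\mathcal I}.
\end{equation}

Fix a pseudo-moment with $\tr Q=1$, and put $\vartheta=\cE(v^\T Mv)$. Then $\sum_i\Xi[i]^\T Q_i\Xi[i]=\vartheta+S$. The Cauchy--Schwarz inequality holds for $\cE$ on $\mathcal V$, so
\begin{equation}\label{eq:theta}
\vartheta^2\le\cE\|Mv\|_2^2=(K-2)\vartheta+(K-1)S+\cE(v^\T Rv).
\end{equation}
Write $\mathcal J=\mathcal I^c$. The matrix $R$ is four times the average of $M_{\mathcal I}M_{\mathcal J}$ over all subsets $\mathcal I$. For $Z=M_{\mathcal I}M_{\mathcal J}$, Lagrange's identity writes $\|Z\|_\F^2\|v\|_2^2-\|Zv\|_2^2$ as a sum of squares of elements of $\mathcal V$. Hence
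\begin{equation}\label{eq:frob}
\big(\cE(v^\T M_{\mathcal I}M_{\mathcal J}v)\big)^2\le\cE\big(\tr(M_{\mathcal I}^2M_{\mathcal J}^2)\,\|v\|_2^2\big).
\end{equation}
By \eqref{eq:square} and $\tr A_i=0$,
\begin{align*}
\tr(M_{\mathcal I}^2M_{\mathcal J}^2)={}&(K-2)^2\tr(M_{\mathcal I}M_{\mathcal J})+K(K-1)^2n_{\mathcal I}n_{\mathcal J}+(K-2)\tr(M_{\mathcal I}R_{\mathcal J}+R_{\mathcal I}M_{\mathcal J})\\
&+(K-1)(n_{\mathcal I}\tr R_{\mathcal J}+n_{\mathcal J}\tr R_{\mathcal I})+\tr(R_{\mathcal I}R_{\mathcal J}).
\end{align*}

For $j=1,2$ and any matrix $Z$ of order $L^j$,
\begin{equation}\label{eq:spectral}
\cE\big((\sigma^{\otimes j})^\T Z\sigma^{\otimes j}\,\|v\|_2^2\big)\le S^j\|Z\|.
\end{equation}
Indeed, $\|Z\|I-(Z+Z^\T)/2$ is positive semidefinite, and $\|\sigma\|_2^2=S$ modulo the constraints. Each trace in the expansion involves distinct rows only. In the notation of Lemma \ref{lem:graph} below, the five terms are quadratic forms of the following types:
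\begin{itemize}
\item $\tr(M_{\mathcal I}M_{\mathcal J})$ is a form in $\sigma$ with a matrix $Z_2$;
\item $n_{\mathcal I}n_{\mathcal J}$ is a form in $\sigma^{\otimes2}$ with a diagonal matrix of norm at most one;
\item $\tr(M_{\mathcal I}R_{\mathcal J})$ and $\tr(R_{\mathcal I}M_{\mathcal J})$ are forms in $\sigma^{\otimes2}$ with matrices $Z_3$;
\item $n_{\mathcal I}\tr R_{\mathcal J}$ is a form in $\sigma^{\otimes2}$ with a matrix $\diag(1_{\mathcal I})\otimes Z_2$, and likewise with $\mathcal I,\mathcal J$ exchanged;
\item $\tr(R_{\mathcal I}R_{\mathcal J})$ is a form in $\sigma^{\otimes2}$ with a matrix $Z_4$.
\end{itemize}
By \eqref{eq:spectral} and Lemma \ref{lem:graph}, the right side of \eqref{eq:frob} is at most a random variable $b_{\mathcal I}$ that does not depend on $\cE$ and satisfies
\[
\E b_{\mathcal I}\lesssim\log^4L\,\big(SK^3\sqrt L+S^2K^3+S^2K^2L+S^2K^2\sqrt L+S^2K^2L\big)\lesssim\log^4L\,\big(K^4+S^2K^2L\big).
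\]
Let $\bar b$ be the average of the $b_{\mathcal I}$. Then \eqref{eq:theta} gives $\vartheta\le K+\sqrt{KS}+2\bar b^{1/4}$. Since $S\le K\sqrt L$, Jensen's inequality yields \eqref{eq:signs}. \qed

\subsection{Proof of Lemma \ref{lem:compete}}

Let $\gamma\in(0,1/4]$ be a constant to be chosen, and put $\delta=\gamma^2/32$ and $\tau=\lceil4/\gamma^2\rceil$. Let $t=f(X_0)$ and
\[
\mathcal K=\{X:\ f(X)\le t,\ \|X\|_*\le1,\ \|X\|_\F\le\gamma\}.
\]
Every element of $\mathcal K$ is at distance at least $3/4$ from $X_0$. We will find one that nearly reproduces $y$.

\medskip\noindent\emph{Step 1: $\mathcal K$ nearly norms a random isometry.}
Let $U$ be a uniformly random $L\times K$ matrix with orthonormal columns. Let $E_1,\dots,E_\tau$ be the projections onto disjoint groups of $k$ vectors of an independent Haar basis of $\R^K$. Each $UE_j$ is distributed as $U_k$. By \eqref{eq:width}, with probability $1-o(1)$ there are matrices $X_1,\dots,X_\tau$ with
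\[
f(X_j)\le t,\qquad\|X_j\|_*\le1,\qquad\ip{UE_j}{X_j}\ge1-4\delta .
\]
Since $\|2UE_j-U\|=1$, we have $\ip U{X_j}\ge1-8\delta$.

Next we use the inequality $\|XE_j\|_*^2+\|X(I-E_j)\|_*^2\le\|X\|_*^2$. It is the dual of $\|Y\|^2\le\|YE_j\|^2+\|Y(I-E_j)\|^2$, and it gives $\|X_j(I-E_j)\|_\F^2\le8\delta$. The matrices $X_jE_j$ are mutually orthogonal. So the average $\bar X$ of the $X_j$ has $\|\bar X\|_\F\le\tau^{-1/2}+\sqrt{8\delta}\le\gamma$. Thus $\bar X\in\mathcal K$ and $\ip U{\bar X}\ge1-8\delta$.

Let $O$ be a reflection that takes $Um$ to $h$, and put $U'=OU\Pi$. Then $U'$ is a uniformly random isometry from $m^\perp$ into $h^\perp$, and $\|U-U'\|_\F\le3$. We conclude that, for such a uniformly random $U'$,
\begin{equation}\label{eq:norming}
1-4\gamma\le\max_{X\in\mathcal K}\ip{U'}X\le1\qquad\text{with probability }1-o(1).
\end{equation}

\noindent\emph{Step 2: the measurements contain such an isometry.}
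Let $Y=T_yJC\Pi$, and let $\tilde U$ be the partial isometry in the polar decomposition of $(I-ww^\T)Y$. It is a function of $(w,C)$ and maps $m^\perp$ isometrically into $w^\perp$.

The vector $w$ is uniform on the sphere. With probability $1-o(1)$ we therefore have $\|T_y\|\lesssim\log L$ and $|\|y\|_2-1|\le L^{-1/4}$. Apply Proposition \ref{prop:gauss} to $Y$ and to $w^\T Y$, conditionally on $(w,x)$. Since $K\le L^b$, there is $c>0$ such that
\begin{equation}\label{eq:polar}
\|\tilde U-Y\|\le L^{-c}\qquad\text{with probability }1-o(1).
\end{equation}

Put $U'=B^\T\tilde U$. Given $(w,C)$, the matrix $B$ is uniform subject to $Bh=w$. So $U'$ is a uniformly random isometry from $m^\perp$ into $h^\perp$, \emph{independent of $(w,C)$}. Given $(w,C,U')$, the matrix $B$ is uniform subject to $Bh=w$ and $BU'=\tilde U$.

Let $X$ be the maximizer in \eqref{eq:norming} of least Frobenius norm. Because $f$ is oblivious, $X$ is a function of $U'$ alone. We condition on $U'$, so that $X$ is fixed.

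\medskip\noindent\emph{Step 3: $\cA(X)$ is close to $y$.}
Write
\[
X=hv^\T+U'R+X_\perp,\qquad v=X^\T h,\quad R=U'^\T X,\quad X_\perp=(I-hh^\T-U'U'^\T)X .
\]
The three terms have Frobenius norm at most $\gamma$. Moreover $\|R\|_*\le1$, $\Pi R=R$ and $\tr R=\ip{U'}X$.

For the first term, $\E\|\cA(hv^\T)\|_2^2=\E\|T_wCv\|_2^2=\|v\|_2^2\le\gamma^2$.

For the third, take a singular value decomposition $X_\perp=\sum_j\pi_ja_jv_j^\T$. Then $\cA(X_\perp)=\sum_j\pi_jT_{Cv_j}Ba_j$. Given $(w,C,U')$, the vectors $Ba_j$ are a uniformly random orthonormal system in a subspace of dimension $L-K$. Hence
\[
\E\|\cA(X_\perp)\|_2^2\le\sum_j\pi_j^2\,\frac{\E\|T_{Cv_j}\|_\F^2}{L-K}\le2\gamma^2 .
\]

For the second, take a singular value decomposition $R=\sum_j\pi_ja_jv_j^\T$. Then $\cA(U'R)=\sum_j\pi_jT_{Cv_j}\tilde Ua_j$. The $v_j$ are at most $K$ fixed unit vectors, so $\max_j\|T_{Cv_j}\|\lesssim\sqrt{\log L}$ with probability $1-o(1)$. By \eqref{eq:polar} and $\sum_j\pi_j\le1$, replacing $\tilde U$ by $Y$ changes this sum by $o(1)$. After the replacement, its $\ell$th Fourier coefficient is $\hat y[\ell]\,c_\ell^*Rc_\ell$. Gaussian moment bounds give
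\[
\E\sum_\ell|\hat y[\ell]|^2\,|c_\ell^*Rc_\ell-\tr R|^2=\sum_\ell\E|\hat w[\ell]|^2\;\E\big(r_\ell|c_\ell^*Rc_\ell-\tr R|^2\big)\lesssim\|R\|_\F^2\le\gamma^2 .
\]

By \eqref{eq:norming}, $|\tr R-1|\le4\gamma$. Markov's inequality now shows that $\|\cA(X)-y\|_2\lesssim\gamma/\sqrt p+o(1)$ with probability at least $1-p/4-o(1)$. The implied constant is absolute. Choosing $\gamma$ to be a small multiple of $\eta\sqrt p$ completes the proof. \qed

\section{Supporting Lemma}

Let $A_i=\Xi[i]\Xi[i]^\T-I$ as above. Define matrices $Z_2$, $Z_3$ and $Z_4$ by
\[
Z_2[i,j]=\tr(A_iA_j),\quad Z_3[(i,k),(j,k)]=\tr(A_iA_jA_k),\quad Z_4[(i,k),(j,l)]=\tr(A_iA_jA_kA_l).
\]
In each case the formula applies on an arbitrary deterministic set of tuples of distinct indices, and all other entries are zero.

\begin{lem}\label{lem:graph}
If $\sqrt L\le K\le L$, then
\[
\E\|Z_2\|\lesssim K\sqrt L\log^2L,\qquad\E\|Z_3\|\lesssim KL\log^3L,\qquad\E\|Z_4\|\lesssim K^2L\log^4L .
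\]
\end{lem}

\begin{proof}
Expand the trace in $Z_q$. Its terms correspond to labelings of a cycle of length $2q$, whose vertices alternately carry a row label from $[L]$ and a column label from $[K]$. Each edge contributes one entry of $\Xi$. The row labels are distinct, and the two neighbors of a row vertex have different labels because $A_i$ has zero diagonal. So the $2q$ signs are distinct, and Proposition \ref{prop:chaos} applies with $d=2q$.

Give row vertices weight $L$ and column vertices weight $K$, and let $\mathrm{wt}(\cdot)$ denote the product of the weights in a set. Call a vertex \emph{left} if it appears in the row index of $Z_q$, and \emph{right} if it appears in the column index.

Fix a set $\mathcal R$ of edges. Let $V_1$ consist of the left vertices and the endpoints of the edges in $\mathcal R$. Let $V_2$ consist of the right vertices and the endpoints of the other edges. The corresponding matrix in Proposition \ref{prop:chaos} has one entry equal to $1$ for each allowed labeling, and zeros elsewhere. Its row index determines the labels on $V_1$, and its column index determines those on $V_2$. Its squared norm is at most the largest row sum times the largest column sum, and so at most
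\[
\mathrm{wt}(V_1^c)\,\mathrm{wt}(V_2^c)=(LK)^q/\mathrm{wt}(V_1\cap V_2).
\]

Every edge lies within $V_1$ or within $V_2$. Hence $V_1\cap V_2$ meets every path from a left vertex to a right vertex.
\begin{itemize}
\item For $q=2$ it contains a row vertex or both column vertices. Its weight is at least $\min(L,K^2)=L$.
\item For $q=3$ it contains the vertex $k$ and a vertex of the short path from $i$ to $j$. Its weight is at least $LK$.
\item For $q=4$ it meets all four paths between consecutive row vertices. A row vertex lies on two of these paths and a column vertex on one. Since $K^2\ge L$, its weight is at least $L^2$.
\end{itemize}
The three bounds follow.
\end{proof}

\end{document}
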